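# Transport-Based Image Matching: A Topological Obstruction for Symmetric Basis Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport maps between images can be computed by expanding a potential in translates of one basis function and imposing the Monge–Ampère equation once per pixel. We determine the worst-case accuracy of this approach for symmetric basis functions, when periodic images are transported to the uniform density. Consider $N\times N$ images with mean $1$ and intensities within $\varepsilon\le 1/2$ of the mean, with $N$ larger than an absolute constant. For every even basis function, either some image has no exact match, or some exact match has $L^1$ distance at least a constant times $\varepsilon^2$ from the optimal map. The bound does not improve with resolution, and it assumes neither locality nor consistency. It covers Gaussians of every width, centered differences of every order, and Fourier collocation. The best worst-case error among even basis functions has exact order $\varepsilon^2+\varepsilon/N$. In dimension three and higher we prove a lower bound of order $\varepsilon^3$. Finally, we show that symmetry cannot be dropped in the plane. A compactly supported asymmetric basis function has error tending to zero, uniformly over all images with a given upper bound on intensity.

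## 1 Introduction

Digital images usually contain noise and texture at the scale of a single pixel, whatever the resolution. Optimal transport is insensitive to such detail, because rearranging mass among neighboring pixels costs very little. A numerical method for transport-based image analysis should share this property. Its error should be small for all images of a given resolution, and not only for finer and finer samples of one fixed density.

Cattell and Rohde (2018) proposed the single potential optimal transport (SPOT) method. It places a copy of a basis function at each pixel, and adjusts the coefficients until the Monge–Ampère equation holds at the pixel centers. They used a radial Gaussian for convenience. They assessed the computed maps by matching error, curl, and mass transported, reading smaller values as evidence of a more nearly optimal map. The composition and separability properties of the underlying transform have since been examined in detail (Aldroubi, Li, & Rohde, 2021; Moosmüller & Cloninger, 2023).

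Here we ask how far the numerical method can be improved by a better basis function. For periodic planar images, we show that every even basis function has a worst-case error that does not vanish with resolution. Up to a constant factor, none does better than discarding the nonlinearity and solving one Poisson equation. The reason is topological. An accurate scheme would produce a nonvanishing vector field on the torus of frequencies, with a small square around the origin removed, that winds twice around that square. We also show that an asymmetric basis function avoids the obstruction.

Several earlier results are related. Centered schemes for the Monge–Ampère equation were studied by Loeper and Rapetti (2005) and by Benamou, Froese, and Oberman (2010). Awanou (2016) gives second-order estimates for smooth solutions and treats a fixed nonsmooth problem by regularization. These estimates are not uniform over images. Uniform estimates do hold for semi-discrete transport (Berman, 2021), so the difficulty lies in the discretization. The classical negative results concern monotone stencils (Motzkin & Wasow, 1953) or convex piecewise linear potentials (Choné & Le Meur, 2001), and do not apply to SPOT. We know of no earlier lower bound that covers all symmetric collocation schemes.

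Three ideas are borrowed. That products of high frequencies alias to low ones was identified as a source of numerical failure by Phillips (1959). The use of a degree on the frequency torus comes from the fermion doubling theorem (Karsten, 1981; Nielsen & Ninomiya, 1981). That theorem assumes a continuous symbol, whereas we must derive the needed continuity from accuracy. Lastly, conservative discrete Jacobians go back to Arakawa (1966), and one-sided mixed differences appear in Awanou's divergence-form scheme.

### 1.1 Overview

Section 2 reviews optimal transport on the torus and defines the schemes and their error. Section 3 states the lower bound, its form for Gaussians, its sharpness, and the asymmetric construction. Section 4 gives an explicit example with parameters used for SPOT, and Section 5 discusses the scope of the results. The proofs are in the appendices.

## 2 Definitions and Preliminaries

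### 2.1 Optimal Mass Transport

Let $d\ge2$ and $\Omega=(\mathbb R/2\pi\mathbb Z)^d$. Means $\langle\cdot\rangle$, norms $\|\cdot\|_q$, densities and Fourier coefficients refer to the uniform probability measure on $\Omega$. For $N\ge3$, put $h=2\pi/N$ and let $Z\subset\Omega$ be the grid of spacing $h$ through the origin. We identify a function on $Z$ with the function that is constant on the cube of side $h$ centered at each pixel.

An *image* is a function $I:Z\to(0,\infty)$ with $\langle I\rangle=1$. Its *contrast* is $\|I-1\|_\infty$. The letter $C$ denotes constants that depend only on $d$.

Call a periodic function $u$ *admissible* if $\phi(x)=|x|^2/2+u(x)$ is convex. The Monge–Ampère measure of $\phi$, divided by $(2\pi)^d$, is a probability measure $\mathrm{MA}(u)$ on $\Omega$. It is weakly continuous under uniform convergence of $u$. We use the following standard result (Cordero-Erausquin, 1999; see also Berman, 2021).

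**Theorem 1 (Periodic Brenier theorem).** *Every probability measure on $\Omega$ equals $\mathrm{MA}(u)$ for an admissible $u$, unique up to a constant. If the measure has a positive density $I$, then $\det(\mathrm{Id}+D^2u)=I$ almost everywhere, and $x+\nabla u(x)$ is the quadratic optimal transport map from $I$ to the uniform density.*

We write $u_I$ for this potential and $v_I=\nabla u_I$ for the optimal displacement. The linearized problem provides a benchmark.

**Lemma 1 (Linearization).** *If $I$ has contrast at most $\varepsilon\le1/2$, then*
$$\|v_I-\nabla\Delta^{-1}(I-1)\|_1\le C\varepsilon^2 .$$

For a proof, see Appendix A.

### 2.2 Collocation on the Pixel Grid

A *basis function* is any real $\rho\in C^2(\Omega)$. It may depend on $N$ and $\varepsilon$. For coefficients $c:Z\to\mathbb R$ and pixels $p\in Z$, set
$$u_c(x)=\sum_{q\in Z}c(q)\rho(x-q),\qquad v_c(p)=\nabla u_c(p),$$
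$$H_c(p)=\mathrm{Id}+D^2u_c(p),\qquad D_c(p)=\det H_c(p).$$
When the target image is uniform, the SPOT objective is
$$\psi(c)=\tfrac12\sum_{p\in Z}\big(D_c(p)-I(p)\big)^2. \tag{1}$$
No image is interpolated in Eq. (1), so interpolation plays no part in the errors below.

A discrete Jacobian need not have mean $1$. As is usual for periodic problems, we therefore fix the mean of the coefficients and allow a normalizing factor. We call $c$ a *match* for $I$ if $\langle c\rangle=0$, every $H_c(p)$ is positive definite, and
$$D_c=mI\quad\text{for some constant } m>0 .$$
For Gaussians, Theorem 3 also treats the zeros of Eq. (1) itself.

The gradient and Hessian of $\rho$ can be prescribed freely on $Z$, by adding up quadratic polynomials multiplied by small even cutoffs. Hence every translation-invariant linear discretization of the gradient and the symmetric Hessian comes from a basis function. If the gradient stencil is odd and the Hessian stencil is even, then $\rho$ can be taken *even*, meaning $\rho(-x)=\rho(x)$. This includes all centered difference formulas and Fourier collocation.

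### 2.3 The Worst-Case Error

Define
$$E(\rho,N,\varepsilon)=\sup\big\{\|v_c-v_I\|_1:\ I\text{ has contrast at most }\varepsilon,\ c\text{ is a match for }I\big\}.$$
We set $E=\infty$ if some image of contrast at most $\varepsilon$ has no match. An error $E$ corresponds to $EN/2\pi$ pixels.

## 3 Collocation Properties

### 3.1 Lower Bound

**Theorem 2 (Obstruction for even basis functions).** *For each $d\ge2$ there are $\kappa_d>0$ and $N_d$ with the following property. For all $N\ge N_d$, all $0<\varepsilon\le1/2$ and every even basis function $\rho$,*
$$E(\rho,N,\varepsilon)\ge\begin{cases}\kappa_2\,\varepsilon^2,& d=2,\\ \kappa_d\,\varepsilon^3,& d\ge3.\end{cases}$$

For a proof, see Appendix B. If every image of contrast at most $\varepsilon$ has a match, the proof finds an inaccurate match whose coefficients are a sum of at most two plane waves.

In the rest of this section, $d=2$.

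### 3.2 Gaussian Basis Functions

For the basis used in SPOT, the error cannot be blamed on the optimizer or on a poor choice among several solutions.

**Theorem 3 (Gaussians).** *Let $\rho$ be the periodized radial Gaussian with standard deviation $\sigma h$, for any $\sigma>0$. For every image, Eq. (1) has exactly one zero whose Hessians $H_c(p)$ are all positive definite. There is an absolute $\kappa>0$ such that, for $N\ge N_2$ and $0<\varepsilon\le1/2$, this zero satisfies $\|v_c-v_I\|_1\ge\kappa\varepsilon^2$ for some image of contrast at most $\varepsilon$.*

For a proof, see Appendix C.

### 3.3 Sharpness

Define half-step differences and averages by
$$\delta_jF=\frac{F(\cdot+he_j/2)-F(\cdot-he_j/2)}h,\qquad \mu_jF=\frac{F(\cdot+he_j/2)+F(\cdot-he_j/2)}2 .$$
Let $\rho^{\circ}$ be an even basis function that realizes the usual centered formulas:
$$v_c=(\mu_1\delta_1c,\ \mu_2\delta_2c),\qquad H_c=\mathrm{Id}+\begin{pmatrix}\delta_1^2c&\mu_1\mu_2\delta_1\delta_2c\\ \mu_1\mu_2\delta_1\delta_2c&\delta_2^2c\end{pmatrix}. \tag{2}$$

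**Theorem 4 (Exact order).** *For $N\ge N_2$ and $0<\varepsilon\le1/2$,*
$$C^{-1}\Big(\varepsilon^2+\frac\varepsilon N\Big)\le\inf_{\rho\text{ even}}E(\rho,N,\varepsilon)\le E(\rho^\circ,N,\varepsilon)\le C\Big(\varepsilon^2+\frac\varepsilon N\Big).$$

For a proof, see Appendix D.

### 3.4 An Asymmetric Basis Function

Let $\rho^+$ realize Eq. (2) with the off-diagonal entry replaced by
$$\frac{c(p+he_1+he_2)-c(p+he_1)-c(p+he_2)+c(p)}{h^2}. \tag{3}$$
In pixel units, $\rho^+$ can be taken to be one smooth, compactly supported function for all $N$.

**Theorem 5 (Uniform convergence without symmetry).** *With the basis function $\rho^+$, every image has exactly one match $c$, and $D_c=I$. For every $K\ge1$,*
$$\lim_{N\to\infty}\ \sup_{I\le K}\|v_c-v_I\|_1=0,$$
*where the supremum is over all $N\times N$ images bounded by $K$.*

For a proof, see Appendix E. In particular, the planar bound in Theorem 2 is false without evenness.

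## 4 An Explicit Example

Take the Gaussian basis in the plane, with $N$ even. Let $k=(N/2-1,N/2)$, and let $c(q)$ be a multiple of $\cos(k\cdot q)$. At the pixel $p=h(i_1,i_2)$ we have $\cos(k\cdot p)=(-1)^{i_1+i_2}\cos p_1$, which is a checkerboard of slowly varying amplitude.

The potential $u_c$ is a multiple of $\mathbb E\cos(j\cdot x)$, where $j$ ranges over $k+N\mathbb Z^2$ with probability proportional to $e^{-\sigma^2h^2|j|^2/2}$. The coordinates of $j$ are independent, and $\mathbb Ej_2=0$. We can therefore scale $c$ so that
$$H_c(p)=\mathrm{Id}+\tfrac12\cos(k\cdot p)\begin{pmatrix}\beta&0\\0&1\end{pmatrix},\qquad \beta=\frac{\mathbb Ej_1^2}{\mathbb Ej_2^2},\qquad |v_c|\le\frac{|\mathbb Ej_1|}{2\,\mathbb Ej_2^2}.$$

Now take $N=256$ and $\sigma=1$, the values in the single-scale ImageNet experiment of Cattell and Rohde. Outside an event of probability below $10^{-15}$, we have $j_2=\pm128$ and $j_1\in\{127,-129\}$, the latter with odds $e^{2\pi h}:1$. This gives $0.9988<\beta<0.9989$ and $|v_c|<0.0111h$.

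Thus $c$ matches the image $I=D_c/m$, where $m=1+\beta/8$. The intensities of $I$ lie between $0.2$ and $2$. The zero of Eq. (1) has the still smaller displacement $v_c/\sqrt m$ (Appendix C).

Averaging $I$ over $p_2$ gives $1+\frac{\beta}{8+\beta}\cos2p_1$. The function $\cos2x_1$ is $2$-Lipschitz and has uniform mean zero. Hence the optimal map satisfies
$$\langle I\,|v_I|\rangle\ge\tfrac12\langle I\cos2x_1\rangle=\frac{\beta}{4(8+\beta)}\,\frac{\sin h}{h}>1.13h .$$
The SPOT solution therefore has zero matching error and zero curl, while its mass transported, $\langle I|v|^2\rangle$, is less than $10^{-4}$ times that of the optimal map.

## 5 Discussion

The example shows that small matching error, curl and mass transported do not certify an accurate map. We do not claim that the effect was large in the experiments of Cattell and Rohde.

The results concern periodic images, a uniform target, a single basis function, and one determinant per pixel. They do not cover other boundary conditions, oversampled objectives, or the multi-scale version of SPOT. The difficult image changes with $N$, so there is no conflict with convergence theorems for a fixed density. When an image has several matches, Theorem 2 concerns the worst one. We have not optimized the constants, shown that the exponent $3$ is sharp for $d\ge3$, or obtained a rate in Theorem 5.

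### 5.1 Summary and Conclusions

In this setting, no change to the width, order or support of an even basis function brings the planar worst-case error below order $\varepsilon^2$, which linearization already achieves. Moving the mixed derivative by half a pixel in each direction makes that error tend to zero.

## Appendix A: Proof of the Linearization Lemma

The Hessian of $|x|^2/2+u_I$ is a positive semidefinite matrix measure, and its absolutely continuous part has determinant $I$. The arithmetic–geometric mean inequality gives, as measures,
$$d+\Delta u_I\ge d\,I^{1/d}\ge d+(I-1)-C\varepsilon^2 .$$
So $\Delta u_I-(I-1)$ has total mass zero and is bounded below by $-C\varepsilon^2$. Its total variation is therefore at most $2C\varepsilon^2$. The lemma follows because the Green function of $\Omega$ has an integrable gradient. ∎

## Appendix B: Proof of the Lower Bound

Assume $E=E(\rho,N,\varepsilon)<\infty$. Put $s=2$ if $d=2$, and $s=3$ otherwise. We write $A:B=\operatorname{tr}(AB)$ for symmetric matrices, and $|A|$ for the associated norm.

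### B.1 Symbols and Test Images

A *frequency* is an element of $(\mathbb Z/N\mathbb Z)^d$. When it is used as a vector, we take a representative in $[-N/2,N/2]^d$. Since $\nabla\rho$ is odd and $D^2\rho$ is even, the coefficients $c(q)=\cos(k\cdot q+\theta)$ give
$$\nabla u_c(p)=G_0(k)\sin(k\cdot p+\theta),\qquad D^2u_c(p)=M_0(k)\cos(k\cdot p+\theta),$$
with real symbols
$$G_0(k)=\sum_{r\in Z}\sin(k\cdot r)\nabla\rho(r),\qquad M_0(k)=\sum_{r\in Z}\cos(k\cdot r)D^2\rho(r).$$

Suppose $M_0(k)=0$ for some $k\ne0$. Then the fields $H_c$ with $\langle c\rangle=0$ form an affine space of dimension at most $N^d-2$. The map $H\mapsto\det H/\langle\det H\rangle$ is smooth on the positive definite fields. It cannot cover the images of contrast at most $\varepsilon$, which form a convex set of dimension $N^d-1$. This contradicts $E<\infty$.

For $k\neq0$ we may thus multiply $(G_0,M_0)$ by a real scalar, the same for $k$ and $-k$, to obtain $(G,M)$ with
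$$|M(k)|=1,\qquad \tau(k):=\operatorname{tr}M(k)\ge0,\qquad M(-k)=M(k).$$

Let $k,l$ be nonzero frequencies, and put $\alpha_1=k\cdot p+\theta_1$ and $\alpha_2=l\cdot p+\theta_2$. For any amplitudes $a_1,a_2$, there are mean-zero coefficients with
$$\begin{aligned}H_c&=\mathrm{Id}+a_1M(k)\cos\alpha_1+a_2M(l)\cos\alpha_2,\\ v_c&=a_1G(k)\sin\alpha_1+a_2G(l)\sin\alpha_2.\end{aligned} \tag{4}$$
Let $|a_1|,|a_2|\le a:=a_0\varepsilon$, where $a_0$ is a small constant. Then $H_c$ is positive definite, $\langle D_c\rangle=1+O(a^2)$, and the *test image* $I=D_c/\langle D_c\rangle$ has contrast at most $Ca\le\varepsilon$. By construction $c$ is a match for $I$, so
$$\|v_c-v_I\|_1\le E. \tag{5}$$
From here on, Eq. (5) is the only property of $E$ that we use.

Put $\eta=a+E/a^s$. We will find an integer $R$ and a number $\eta_0\in(0,1)$, depending only on $d$, such that $\eta\le\eta_0$ is impossible when $N\ge10R$. Choosing $a_0\le\eta_0/2$ then gives $E\ge\frac12\eta_0a_0^s\varepsilon^s$, which is the theorem. We may assume $\eta\le1$.

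### B.2 Consequences of Accuracy

**Lemma 2.** *Let $k,l$ be nonzero frequencies, and let $n\in\mathbb Z^d$ satisfy $0<|n|_\infty\le N/2$.*

*(i) $G(k)=\tau(k)\,k/|k|^2+O(\eta)$.*

*(ii) If $n\equiv k-l \pmod N$, then*
$$M(k):M(l)=\tau(k)\tau(l)\,\gamma+O(\eta),\qquad \gamma=\Big(1-\frac{n\cdot k}{|k|^2}\Big)\Big(1+\frac{n\cdot l}{|l|^2}\Big).$$

*(iii) If $d\ge3$, then $\big(M(k)^2-\tau(k)M(k)\big):M(n)=O(\eta+1/|k|)$.*

*The constants depend only on $d$ in (i), and only on $d$ and a bound for $|n|$ in (ii) and (iii).*

*Proof.* The Fourier coefficient at $n$ of a piecewise constant function is its discrete Fourier coefficient multiplied by
$$S(n)=\prod_j\frac{\sin(n_jh/2)}{n_jh/2}.$$
For $|n|_\infty\le N/2$ we have $S(n)\ge(2/\pi)^d$.

(i) Take $a_1=a$ and $a_2=0$. Then $I-1=a\tau(k)\cos\alpha_1+O(a^2)$. Lemma 1 and Eq. (5) give
$$\big\|G(k)\sin\alpha_1-\tau(k)\nabla\Delta^{-1}\cos\alpha_1\big\|_1\le E/a+Ca\le C\eta .$$
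Take the Fourier coefficient at $k$, and then the coefficient of $e^{i\theta_1}$. The result is $\frac{S(k)}{2i}\big(G(k)-\tau(k)k/|k|^2\big)$, which proves (i). In particular, $|G|\le C$.

For the other two parts, consider
$$F=N^{-d}\sum_{p\in Z}D_c(p)\,e^{-in\cdot(p+v_c(p))}.$$
The optimal map preserves mass, so $\langle Ie^{-in\cdot(x+v_I)}\rangle=0$. Replacing $v_I$ by $v_c$ and using Eq. (5) gives $|F|\le C|n|E$.

The derivatives of $F$ in $(a_1,a_2)$ up to order four are bounded in terms of $d$ and $|n|$. For $j\le s$, the Taylor polynomial of degree $j$ is therefore $O(E+a^{j+1})$ on $[-a,a]^2$. By equivalence of norms on polynomials, its coefficients of degree $j$ are $O(E/a^j+a)=O(\eta)$. This holds uniformly in the phases, so it also holds for the Fourier coefficients in $(\theta_1,\theta_2)$. Write $g_k=n\cdot G(k)$.

(ii) The coefficient of $a_1a_2$ in $F$ is the grid average of $e^{-in\cdot p}$ times
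$$\big(\tau(k)\cos\alpha_1-ig_k\sin\alpha_1\big)\big(\tau(l)\cos\alpha_2-ig_l\sin\alpha_2\big)-\big(M(k):M(l)\big)\cos\alpha_1\cos\alpha_2 .$$
When $n\equiv k-l$, its coefficient of $e^{i(\theta_1-\theta_2)}$ is
$$\tfrac14\big[(\tau(k)-g_k)(\tau(l)+g_l)-M(k):M(l)\big].$$
This is $O(\eta)$, and substituting (i) proves (ii).

(iii) Take $l=n$, and write $M=M(k)$. Let $\sigma_j$ denote the $j$th elementary symmetric function of the eigenvalues. The gradient of $\sigma_3$ at $M$ is $T=\sigma_2(M)\mathrm{Id}-\tau(k)M+M^2$.

In the coefficient of $a_1^2a_2$, the terms that contain $g_k$ are $O(\eta+1/|k|)$ by (i). The remaining terms give the grid average of
$$e^{-in\cdot p}\cos^2\alpha_1\,\big[(T:M(n))\cos\alpha_2-i\sigma_2(M)g_n\sin\alpha_2\big].$$
Average over $\theta_1$ and take the coefficient of $e^{i\theta_2}$. This gives $\frac14[T:M(n)-\sigma_2(M)g_n]$. Since $g_n=\tau(n)+O(\eta)$, the terms in $\sigma_2(M)$ cancel up to $O(\eta)$, which proves (iii). ∎

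We use part (ii) in two cases:
$$\gamma=\cos^2\angle(k,l)\qquad\text{if } n=k-l\text{ as vectors}, \tag{6}$$
$$\gamma=1+O(1/R)\qquad\text{if }|n|_\infty\le2\text{ and }|k|,|l|\ge R-1. \tag{7}$$
Eq. (7) includes frequencies that are neighbors only modulo $N$.

Below, $o(1)$ denotes a quantity that can be made arbitrarily small by taking first $R$ large and then $\eta$ small. This is uniform in $\rho$, in $N\ge10R$, and in the frequencies. Let
$$X=(\mathbb R/N\mathbb Z)^2\setminus(-R,R)^2,$$
and let $\vartheta$ be the polar angle on the square $\partial X$.

### B.3 The Plane

Let $d=2$. The matrices $W(k)=M(k)-\frac12\tau(k)\mathrm{Id}$ lie in the Euclidean plane of traceless symmetric matrices. For $k\ne l$, Lemma 2 gives
$$|W(k)|^2=1-\tfrac12\tau(k)^2,\qquad W(k):W(l)=\tau(k)\tau(l)\big(\gamma-\tfrac12\big)+O(\eta). \tag{8}$$

For each lattice point $k\in X$, one of $k$, $k+e_1$, $k+e_2$ has $\tau\ge1/2$. Suppose not. Then all three have $|W|^2>7/8$. Among three lines through the origin of a plane, two meet at an angle of at most $\pi/3$, so some pair has $|W:W'|>7/16$. But Eqs. (7) and (8) bound this quantity by $1/8+o(1)$.

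Choose such a frequency $k^*$ and define
$$z(k)=\sqrt2\,W(k^*)/\tau(k^*).$$
If $k^*\ne l^*$, then $z(k):z(l)=2\gamma-1+O(\eta)$, where $\gamma$ belongs to the pair $(k^*,l^*)$.

Consider a unit lattice square in $X$. Two of its corners with different starred frequencies satisfy $z(k):z(l)=1+o(1)>0$, by Eq. (7). The lower left and upper right corners have disjoint sets of candidates. So every corner differs from some other corner in its starred frequency, and hence has $z\ne0$. It follows that all inner products among the four corner vectors are positive, and their convex hull avoids $0$.

Bilinear interpolation therefore extends $z$ to a continuous nonvanishing field on $X$. Since $\partial X$ bounds the oriented surface $X$, the winding number of $z$ along $\partial X$ is zero.

Now define a linear map to $\mathbb R^2$ by
$$Ly=\big(y:z(2R,0),\ y:z(2R,2R)\big).$$
For a lattice point $k\in\partial X$, apply Eq. (6) to $k^*$ and each of the two starred reference frequencies. Here $0<|n|_\infty\le3R+1$. Starring changes polar angles by $O(1/R)$, so
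$$Lz(k)=(\cos2\vartheta,\ \sin2\vartheta)+o(1).$$
The same estimate holds between the lattice points of $\partial X$. Thus $Lz$ winds twice around $0$. This forces $L$ to be invertible and $z$ to have winding number $\pm2$, a contradiction.

### B.4 Higher Dimensions

Let $d\ge3$ and $J=d(d+1)/2$.

*The low-frequency symbols span.* Fix integer vectors $b_1,\dots,b_J$ such that the orthogonal projections $P_i$ onto their spans form a basis of the symmetric matrices. Split $b_i,2b_i,\dots,(2J+2)b_i$ into two groups of $J+1$ frequencies.

Within a group, the unit matrices $M$ are linearly dependent. Their Gram matrix is then not strictly diagonally dominant, so two of them satisfy $|M:M'|\ge1/J$. By Eq. (6) and $\tau\le\sqrt d$, each group contains a frequency with $\tau\ge1/(2J\sqrt d)$, once $\eta$ is small. Call these frequencies $n_i$ and $n_i'$. Then
$$M(n_i):M(n_j')=\tau(n_i)\tau(n_j')\,(P_i:P_j)+O(\eta).$$
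For small $\eta$, this $J\times J$ matrix has an inverse bounded in terms of $d$. Consequently $|A|\le C\max_i|A:M(n_i)|$ for every symmetric $A$.

*The high-frequency symbols are nearly projections.* The $n_i$ are bounded in terms of $d$. So Lemma 2(iii) gives $M(k)^2-\tau(k)M(k)=o(1)$ for $|k|\ge R$. A symmetric matrix with $M^2=(\operatorname{tr}M)M$, $|M|=1$ and $\operatorname{tr}M\ge0$ is a rank-one orthogonal projection. By compactness, $M(k)$ is within $o(1)$ of the manifold $\mathbb{RP}^{d-1}$ of such projections, and $\tau(k)=1+o(1)$.

Restrict to the frequencies $(k_1,k_2,0,\dots,0)$ with $(k_1,k_2)\in X$. By Eq. (7), neighboring values of $M$ differ by $o(1)$. Interpolate bilinearly and take the nearest point of $\mathbb{RP}^{d-1}$. This gives a continuous map
$$P:X\to\mathbb{RP}^{d-1},\qquad P(-k)=P(k).$$
The upper half of $\partial X$, where $0\le\vartheta\le\pi$, is mapped to a closed loop.

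*The loop is contractible.* Within $X$, the upper half of $\partial X$ can be deformed, with fixed endpoints, into the path
$$(R,0)\to(N/2,0)\to(N/2,N/2)\to(0,N/2)$$
followed by the reverse of its mirror image in the vertical axis. Evenness and periodicity give
$$P(-t,0)=P(t,0),\qquad P(-N/2,t)=P(N/2,t),\qquad P(-t,N/2)=P(t,N/2).$$
So the image of the deformed path retraces itself.

*The loop is not contractible.* Lift it to a continuous path of unit vectors $y(\vartheta)$, $0\le\vartheta\le\pi$. By Eq. (6),
$$(y(\vartheta)\cdot y(\vartheta'))^2=\cos^2(\vartheta-\vartheta')+o(1).$$
For $|\vartheta-\vartheta'|\le\pi/3$, continuity fixes the sign, so $y(\vartheta)\cdot y(\vartheta')=\cos(\vartheta-\vartheta')+o(1)$. Put $y_j=y(j\pi/6)$. Expanding the squared norm shows that
$$y_{j+1}-\sqrt3\,y_j+y_{j-1}=o(1),\qquad 1\le j\le5 .$$
Solving this recurrence gives $y_6=-y_0+o(1)$. The lift of a contractible loop is closed, so this is a contradiction. The proof of Theorem 2 is complete. ∎

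## Appendix C: Proof of the Gaussian Property

The following lemma is a discrete form of the classical observation that two convex planar potentials with equal Hessian determinants differ by a saddle function.

**Lemma 3.** *Let $V$ be an $(N^2-1)$-dimensional space of symmetric $2\times2$ matrix fields on $Z$. Suppose that $\langle A\rangle=0$ and $\langle\det A\rangle\ge0$ for all $A\in V$. Then the pointwise determinant is a bijection from the positive definite fields in $\mathbb R\,\mathrm{Id}\oplus V$ onto $(0,\infty)^Z$. Consequently, each image $I$ has exactly one $A\in V$ such that $\mathrm{Id}+A$ is positive definite and $\det(\mathrm{Id}+A)=mI$ for a constant $m$. Moreover, $m=1+\langle\det A\rangle\ge1$.*

*Proof.* For $Y=t\,\mathrm{Id}+A$ with $A\in V$,
$$\langle\det Y\rangle=t^2+\langle\det A\rangle\ge t^2. \tag{9}$$
Suppose $Y$ and $Y'$ are positive definite fields with equal determinants. Then
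$$\operatorname{cof}(Y+Y'):(Y-Y')=2\det Y-2\det Y'=0 .$$
The cofactor matrix is positive definite, so $\det(Y-Y')<0$ wherever $Y\ne Y'$. Applying Eq. (9) to $Y-Y'$ gives $Y=Y'$.

The determinant map is thus injective, and its range is open by invariance of domain. For positive definite fields, Eq. (9) bounds $\langle\operatorname{tr}Y\rangle=2t$, and hence $Y$, in terms of $\det Y$. A limit of such fields is positive definite if its determinant is positive. So the range is also closed in the connected set $(0,\infty)^Z$, and the map is onto. Dividing the solution of $\det Y=I$ by its $t>0$ gives the remaining statements. ∎

The periodized Gaussian has positive Fourier coefficients $\hat\rho(j)$, and
$$M_0(k)=-N^2\sum_{j\equiv k}\hat\rho(j)\,j\otimes j .$$
This matrix is negative definite for every $k$. By Parseval's identity, the mean of $\det D^2u_c$ over $Z$ is $\sum_k\det M_0(k)\,|\hat c(k)|^2\ge0$, where $\hat c$ is the discrete Fourier transform. So Lemma 3 applies to $V=\{H_c-\mathrm{Id}:\langle c\rangle=0\}$.

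By symmetry, $M_0(0)$ is a nonzero multiple of $\mathrm{Id}$. Adding a constant to $c$ therefore adds a multiple of $\mathrm{Id}$ to $H_c$, and it leaves $v_c$ unchanged. Hence $c\mapsto H_c$ is a bijection onto $\mathbb R\,\mathrm{Id}\oplus V$, and Eq. (1) has exactly one zero with positive definite Hessians. If $c$ is the match for $I$ and $D_c=mI$, this zero has Hessian $H_c/\sqrt m$ and displacement $v_c/\sqrt m$.

Let $E'$ be the supremum of the errors of these zeros over images of contrast at most $\varepsilon$. For the test images of Appendix B, we have $m=1+O(a^2)$, and $\|v_I\|_1=O(a)$ by Lemma 1. Therefore
$$\|v_c-v_I\|_1\le\sqrt m\,E'+|\sqrt m-1|\,\|v_I\|_1\le2E'+Ca^3 .$$
Using this in place of Eq. (5) gives $Ca+2E'/a^2>\eta_0$. Taking $a_0$ small enough proves Theorem 3. ∎

## Appendix D: Proof of the Sharpness Property

*Lower bound.* By Theorem 2, it suffices to prove $E\ge\varepsilon/N$. Let $I$ equal $1+\varepsilon$ and $1-\varepsilon$ on alternate columns, with one column equal to $1$ if $N$ is odd. Then $u_I$ depends only on $x_1$, and $u_I''=I-1$. On at least $N-1$ columns, $u_I'$ is affine with slope $\pm\varepsilon$. Every piecewise constant field thus has $L^1$ distance at least $(1-1/N)\varepsilon h/4\ge\varepsilon/N$ from $v_I$.

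*Upper bound.* Summation by parts gives
$$\langle\delta_1^2c\ \delta_2^2c\rangle=\langle(\delta_1\delta_2c)^2\rangle\ge\langle(\mu_1\mu_2\delta_1\delta_2c)^2\rangle. \tag{10}$$
Also, $\Delta_h=\delta_1^2+\delta_2^2$ is injective on mean-zero functions. By Lemma 3, every image has a unique match for $\rho^\circ$, with $m\ge1$.

Let $I$ have contrast at most $\varepsilon$, and put $y=\Delta_hc$. Then
$$2+y=\operatorname{tr}H_c\ge2\sqrt{mI}\ge2\sqrt I\ge2+(I-1)-\varepsilon^2 .$$
Thus $r=y-(I-1)$ has mean zero and satisfies $r\ge-\varepsilon^2$. It follows that $\|r\|_1\le2\varepsilon^2$ and $\|r\|_2\le N\|r\|_1\le2N\varepsilon^2$.

Write $\nabla_h=(\mu_1\delta_1,\mu_2\delta_2)$. We claim that every mean-zero pixel function $f$ satisfies
$$\|\nabla_h\Delta_h^{-1}f-\nabla\Delta^{-1}f\|_2\le Ch\|f\|_2. \tag{11}$$
The piecewise constant waves $f=e^{ik\cdot p}$ have disjoint spectra $k+N\mathbb Z^2$, which both operators preserve. So it suffices to treat one wave. The discrete operator multiplies it by
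$$b(k)=\frac{-ih\,(\sin k_1h,\ \sin k_2h)}{4\sin^2(k_1h/2)+4\sin^2(k_2h/2)}=-\frac{ik}{|k|^2}+O(h).$$
Write $f=S(k)e^{ik\cdot x}+f'$. On the first term, the two multipliers differ by $O(h)$. The remainder satisfies $\|f'\|_2\le\min(1,h|k|)$, and its frequencies have length at least $N/2$. So both $b(k)f'$ and $\nabla\Delta^{-1}f'$ are $O(h)$ in $L^2$. This proves Eq. (11).

Since $v_c=\nabla_h\Delta_h^{-1}y$, Eq. (11) and Lemma 1 give
$$\|v_c-v_I\|_1\le Ch\|y\|_2+C\|r\|_1+C\varepsilon^2\le C(\varepsilon/N+\varepsilon^2).\qquad∎$$

## Appendix E: Proof of the Uniform Convergence Property

For $\rho^+$, the equality in Eq. (10) says that $\langle\det(H_c-\mathrm{Id})\rangle=0$. Lemma 3 gives a unique match, with $m=1$.

Take any sequence $N\to\infty$ and images $I_N\le K$, with matches $c=c_N$. It suffices to find a subsequence along which the error tends to zero. Put
$$w_1=\delta_1c,\qquad w_2=\delta_2c,\qquad q=\delta_2w_1=\delta_1w_2 .$$
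These functions live on shifted copies of $Z$, and means are taken over the appropriate copy. The entry in Eq. (3) is $q(p+\frac h2(1,1))$.

*Compactness.* Along each row, $w_1$ has mean zero and increments at least $-h$. Hence $|w_1|\le2\pi$, and likewise $|w_2|\le2\pi$. Since $H_c$ is positive definite and $\langle\operatorname{tr}H_c\rangle=2$, all second differences are bounded in $L^1$. So $w_1$ and $w_2$ are bounded in $BV$. Also $h|q|\le4\pi$, so $hq^2$ is bounded in $L^1$.

After passing to a subsequence, we may assume that:

- $c\to u$ uniformly, and $(w_1,w_2)\to\nabla u$ in $L^2$;
- $I_N\to I_\infty$ weakly-$*$ in $L^\infty$;
- $H_c\to\mathrm{Id}+D^2u$ and $hq^2\to\nu$ weakly as measures.

In particular, $\phi=|x|^2/2+u$ is convex, and $v_c\to\nabla u$ in $L^2$.

*The limiting equation.* Let $\zeta$ be smooth and periodic. We use summation by parts and the rule $\delta_j(FG)=\delta_jF\,\mu_jG+\mu_jF\,\delta_jG$. They give
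$$\langle\zeta\,\delta_1w_1\,\delta_2w_2\rangle=\langle\delta_2(w_1\delta_1\zeta)\,\mu_1w_2\rangle+\langle\delta_2(w_1\mu_1\zeta)\,q\rangle .$$
Expand both products, and use $q\,\mu_1w_2=\frac12\delta_1(w_2^2)$ and $q\,\mu_2w_1=\frac12\delta_2(w_1^2)$. This yields the exact identity
$$\begin{aligned}\langle\zeta\,\delta_1w_1\,\delta_2w_2\rangle-\langle(\mu_1\mu_2\zeta)q^2\rangle={}&\langle(\delta_1\delta_2\zeta)\,\mu_2w_1\,\mu_1w_2\rangle\\&-\tfrac12\langle(\delta_1^2\mu_2\zeta)w_2^2\rangle-\tfrac12\langle(\delta_2^2\mu_1\zeta)w_1^2\rangle .\end{aligned}$$
With subscripts on $\zeta$ and $u$ denoting derivatives, the right side converges to
$$Q=\langle\zeta_{12}u_1u_2-\tfrac12\zeta_{11}u_2^2-\tfrac12\zeta_{22}u_1^2\rangle .$$

For admissible $u$ we have $\int\zeta\,d\mathrm{MA}(u)=\langle\zeta+u\Delta\zeta\rangle+Q$. This follows by integration by parts when $u$ is smooth, and by mollification in general.

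In the scheme, the value of $q^2$ at $p+\frac h2(1,1)$ is weighted by $\zeta(p)$. In the identity above, its weight is $\zeta(p)+\frac h2(\zeta_1+\zeta_2)(p)+O(h^2)$. Testing $D_c=I_N$ against $\zeta$ and passing to the limit therefore gives
$$\langle\zeta I_\infty\rangle=\int\zeta\,d\mathrm{MA}(u)+\frac12\int(\zeta_1+\zeta_2)\,d\nu. \tag{12}$$

*Removal of the last term.* The grid functions $\phi_N(p)=|p|^2/2+c(p)$ are convex along rows and converge locally uniformly to $\phi$. Suppose $p_N\to x$. By monotonicity of difference quotients, every limit point of $(\phi_N(p_N+he_1)-\phi_N(p_N))/h$ lies between the two one-sided derivatives of $\phi$ at $x$ in the direction $e_1$.

The quantity $hq$ is the difference of two such quotients on adjacent rows. So if $\operatorname{diam}\partial\phi\le\lambda$ throughout an open set $U$, then $\limsup h|q|\le\lambda$ uniformly on compact subsets of $U$. The off-diagonal entry of $H_c$ is at most $\frac12\operatorname{tr}H_c$ in absolute value. Hence
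$$\nu\le\tfrac12\lambda\,\Delta\phi\quad\text{on }U .$$

We now use Alexandrov's theorem in its subgradient form (Villani, 2009, Theorem 14.25). For almost every $x_0$, all subgradients of $\phi$ at $x$ equal
$$\nabla\phi(x_0)+D^2\phi(x_0)(x-x_0)+o(|x-x_0|).$$
So $\operatorname{diam}\partial\phi=o(r)$ on the ball $B_r(x_0)$. For almost every $x_0$ we also have $\Delta\phi(B_r(x_0))=O(r^2)$. Therefore $\nu(B_r(x_0))=o(r^3)$.

Apply Eq. (12) to a radial bump function rescaled to $B_r(x_0)$, divide by $r^2$, and let $r\to0$. The last term tends to zero. By the differentiation theorem for measures, $I_\infty$ is the density of the absolutely continuous part of $\mathrm{MA}(u)$. Both $I_\infty$ and $\mathrm{MA}(u)$ have total mass $1$, so there is no singular part.

*Conclusion.* The mean-zero potentials $u_{I_N}$ are admissible, and hence uniformly Lipschitz. Any uniform limit of them has Monge–Ampère measure with density $I_\infty$, so it equals $u$ by Theorem 1. Gradients of convergent convex functions converge almost everywhere, so $v_{I_N}\to\nabla u$ in $L^1$. Since also $v_c\to\nabla u$, the error tends to zero. ∎
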